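# Cut Pursuit under Restricted Conditioning: Exact Total Variation Solutions from Few Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut pursuit (Landrieu and Obozinski, 2016) minimizes a differentiable convex loss plus the total variation on a graph with $n$ nodes in at most $n$ steps. We give a variant whose cost is governed by the solution. Suppose that a minimizer takes $k$ values and jumps across at most $b$ edges. Suppose also that the loss has condition number $\kappa$ along directions with at most $s\ge C\kappa b\log n$ jumps, and that its curvature grows at most linearly with the number of jumps beyond $s$. Given $b$ and the curvature constants, the variant finds this minimizer exactly with $O(k\kappa\log n\log(\kappa n))$ minimum cuts. It solves at most $k$ reduced problems exactly, each with at most $k$ unknowns. The loss need not be strongly convex. For least squares on a connected graph, order $b\log^2 n$ Gaussian measurements ensure the curvature hypotheses with high probability, and $O(k\log^2 n)$ cuts then suffice.

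## 1 Introduction

Total variation regularization is a standard way to reconstruct a piecewise constant signal from incomplete measurements. When the reconstruction has few levels and short contours, it should also be cheap to compute.

Landrieu and Obozinski (2016) designed cut pursuit for this regime. It alternates between a reduced problem on a partition of the nodes and a minimum cut that refines the partition. They prove monotone convergence to the optimum in at most $n$ steps. This bound is the same for coarse and fine solutions, and it does not keep the reduced problems small.

For coordinate sparsity, sharper guarantees rest on *restricted* conditioning: the loss only has to be well conditioned along sparse directions. This allows far fewer measurements than unknowns. We prove a guarantee of this kind for the total variation on an arbitrary weighted graph. Under the hypotheses of Section 1.2.3, a variant of cut pursuit stops at the exact solution after $O(k\kappa\log n\log(\kappa n))$ cuts, and every boundary it inserts in the partition belongs to that solution. For given $k$ and $\kappa$, the bound does not depend on the edge weights, the regularization parameter or the heights of the jumps.

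The main obstacle is that a proximal step can create jumps on every edge, where the hypotheses give little control. Erasing these jumps afterwards can greatly increase the weighted total variation. We instead charge a toll for each new boundary, inversely proportional to the distance between its level and a current estimate. The resulting step is computed by minimum cuts, and its output is an average of vectors whose expected number of jumps is controlled.

### 1.1 Notations

Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes, $m\ge1$ edges and weights $w_{ij}\ge0$. For $B\subset V$, we write $1_B$ for its indicator and $w(B,B^c)$ for the weight of its boundary. The norm $\|\cdot\|$ is Euclidean. The *jumps* of $x\in\mathbb R^n$ are the edges of
$$S(x)=\{ij\in E: x_i\ne x_j\}.$$
One *cut* is one minimum cut computation in a network consisting of a subgraph of $G$, a source and a sink, with nonnegative capacities.

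### 1.2 General problem considered

#### 1.2.1 Problem formulation

For $f:\mathbb R^n\to\mathbb R$ convex and differentiable and $\lambda\ge0$, we minimize
$$Q(x)=f(x)+\lambda\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\sum_{ij\in E}w_{ij}|x_i-x_j|.$$
We assume that $Q$ has a minimizer $x^\star$ with $|S(x^\star)|\le b$, where $b\ge1$. Set $Q^\star=Q(x^\star)$ and
$$\beta_x(v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle,\qquad \beta_\star=\beta_{x^\star}.$$
Each $\beta_x$ is convex and nonnegative. By optimality of $x^\star$, every $x$ satisfies
$$\langle\nabla f(x^\star),x-x^\star\rangle+\lambda\mathrm{TV}(x)-\lambda\mathrm{TV}(x^\star)\ge0,
\quad\text{that is,}\quad Q(x)-Q^\star\ge\beta_\star(x-x^\star).\tag{1}$$

#### 1.2.2 Decomposition on level sets

If $x^\star$ takes $k$ distinct values, then
$$x^\star=(\min_i x_i^\star)1_V+\sum_{l=1}^{k-1}h_l1_{U_l},$$
where the $U_l$ are its nested upper level sets. We call the numbers $h_l>0$ its *gaps*.

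A partition $\Pi$ of $V$ is *faithful* if it is obtained by splitting $V$ along some of the sets $U_l$. The corresponding gaps are said to be *found*. A faithful partition has at most $k$ cells, which need not be connected.

The *reduced problem* is to minimize $Q$ over the space $\operatorname{span}(\Pi)$ of vectors that are constant on each cell. We write $x_\Pi$ for a solution. As in the original analysis, reduced problems are solved exactly.

#### 1.2.3 Restricted conditioning

We assume that there are constants $0<\mu\le L$ and $s\ge1$ such that
$$\beta_x(v)\le\frac L2\Big(1+\frac{|S(v)|}{s}\Big)\|v\|^2\quad\text{for all }x,v,\tag{A1}$$
$$\beta_\star(v)\ge\frac\mu2\|v\|^2\quad\text{whenever }|S(v)|\le s.\tag{A2}$$
Any loss with an $L$-Lipschitz gradient satisfies (A1), but (A1) also allows much larger curvature in directions with many jumps. Condition (A2) allows $f$ to be flat in those directions.

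We fix
$$\kappa=L/\mu,\qquad q=\lceil\log_2(4n^{3/2})\rceil,\qquad J=7bq,\qquad T=\lceil2^{24}\kappa\rceil,$$
and require
$$s\ge500\,TJ.\tag{A3}$$
This holds when $s\ge C\kappa b\log n$ for an absolute constant $C$. We have not optimized the constants.

### 1.3 Related work

Raguet and Landrieu (2018) extend cut pursuit to separable nonsmooth terms. Their termination proof again counts the cells of the partition. Cristinelli et al. (2025) analyze a conditional gradient method with one cut per iteration. They prove a global $O(1/t)$ rate, and an asymptotic linear rate under further assumptions that include strict complementarity. The decomposition of total variation problems into one cut per level is classical (Hochbaum, 2001; Chambolle and Darbon, 2009).

For coordinate sparsity, restricted conditioning gives exact recovery by orthogonal matching pursuit (Zhang, 2011) and linear convergence of a homotopy method for the Lasso (Xiao and Zhang, 2013). Agarwal et al. (2012) obtain linear convergence up to statistical precision for decomposable regularizers. Needell and Ward (2013) use restricted isometries to bound the reconstruction error of total variation minimization.

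The closest results are those of Xu and Fan (2021) and Xu et al. (2020), who estimate signals with few jumps on general graphs. Our hypotheses are modelled on their cut-restricted conditions. Their algorithms penalize or constrain the number of jumps and do not minimize an objective containing the total variation. For noiseless recovery with $\lambda=0$, Xu and Fan need a logarithmic factor fewer Gaussian measurements than we do. Our contribution is exact minimization for arbitrary $\lambda$ and $w$, with a bound on the number of cuts.

We borrow several tools:

- Steps that only have to compete with a structured optimum are known as weak proximal oracles (see Garber, 2026).
- Section 2.4 adapts the conditional gradient analysis (Jaggi, 2013), and passes from sparse vectors to their averages by Maurey's sampling argument (Pisier, 1981).
- The bisection in Section 2.2 is in the spirit of the recursive cuts of Erbacher et al. (2014).
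- Reading exact level sets off an approximate solution appears in Moondra et al. (2021). Fixing exact structure to remove the dependence on numerical scales goes back to Tardos (1985).

## 2 A working set algorithm under restricted conditioning

The algorithm maintains a faithful partition $\Pi$, an estimate $x$ and a bound $\delta\ge\|x-x^\star\|$. Each round at least halves $\delta$ and splits $\Pi$ along the gaps that have become visible. We assume (A1)–(A3) throughout this section. All proofs are in the appendix.

### 2.1 The steepest binary cut as an error bound

Let $Q'(x,d)$ be the directional derivative of $Q$, and let
$$\nu_\Pi=-\min_{B\subset V}Q'(x_\Pi,1_B)\ge0 .$$
Up to sign, this is the value of the steepest binary cut of Landrieu and Obozinski, and it is computed with one cut. We use it both to stop and to skip the scales at which $x^\star$ has no gap.

**Proposition 1.** *Let $\Pi$ be faithful.*

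*(a) A reduced solution exists, and $\|x_\Pi-x^\star\|\le3\nu_\Pi/\mu$. If all gaps are found, then $\nu_\Pi=0$.*

*(b) Suppose that some gap is not found, and let $h$ be the largest such gap. If every found gap exceeds $\delta\in(0,\infty]$, then*
$$\min(\delta,\,3\nu_\Pi/\mu)\le5\kappa^{3/2}n^4h .$$

### 2.2 An anchor with few jumps

We next replace $x$ by a nearby vector $c$ with few jumps and few values, called the *anchor*. Suppose that $x$ varies by at most $4n\delta$ on each cell of $\Pi$.

Give each node of a cell $A$ the interval $[\min_Ax,\ \min_Ax+4n\delta]$. Nodes with the same cell and the same interval form a *group*. Then perform $q$ bisections. In each one, every node $i$ replaces its interval by one of its two closed halves $I_i$, and the halves are chosen jointly to minimize
$$\sum_i\operatorname{dist}(x_i,I_i)^2+\frac{\delta^2}{bq}\,\#\{\text{edges inside a group whose ends choose different halves}\}.\tag{2}$$
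Each bisection is one cut.

Let $c'_i$ be the midpoint of the final interval of $i$. Among the vectors of the form $(\psi(c'_i))_{i\in V}$ within distance $5\delta$ of $c'$, let $c$ have the fewest distinct values. This is one-dimensional least-squares clustering, which dynamic programming solves in polynomial time (Fisher, 1958).

**Proposition 2.** *If $\Pi$ is faithful and $\|x-x^\star\|\le\delta$, then $\|c-x^\star\|\le9\delta$ and $|S(c)|\le J$. Moreover, $c$ takes at most $1+\#\{l:h_l>\delta n^{-3/2}\}$ values.*

### 2.3 Cuts with a toll on new boundaries

Fix $c$ and $D>0$ with $\|c-x^\star\|\le D$ and $|S(c)|\le J$.

For $0<|\theta|\le D$, let $\rho(\theta)$ be the smallest of $D,D/2,\dots,2^{-q}D$ that is at least $|\theta|$. The function $\rho$ is constant on each of $q+1$ *bands* on either side of zero. A band $I$ with value $\rho_I$ has length $|I|\ge\rho_I/2$.

Consider a piecewise constant family $\mathcal B=(B_t)_{t\in\mathbb R}$ of subsets of $V$. Call it *admissible* if $i\in B_t$ for $t<c_i-D$ and $i\notin B_t$ for $t>c_i+D$. The sets need not be nested. Define
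$$u_\theta(i)=1_{B_{c_i+\theta}}(i)-1_{\{\theta<0\}},\qquad z(\mathcal B)=c+\int_{-D}^Du_\theta\,d\theta,$$
$$R(\mathcal B)=\frac1{D^2}\int_{-D}^D\rho(\theta)\|u_\theta\|^2d\theta+\frac1J\int_{-D}^D\frac{|S(u_\theta)\setminus S(c)|}{\rho(\theta)}\,d\theta .$$
The first term of $R$ acts as a squared distance to the anchor. The second is the toll. Since $\int_{-D}^Dd\theta/\rho(\theta)=q+2$, a jump of any height pays at most $(q+2)/J$.

For $x\in\mathbb R^n$ and $\eta>0$, let $\mathrm{Step}(x,\eta)=z(\mathcal B)$, where $\mathcal B$ is an admissible family minimizing
$$\langle\nabla f(x),z(\mathcal B)-c\rangle+\lambda\int_{\mathbb R} w(B_t,B_t^c)\,dt+4\eta R(\mathcal B).\tag{3}$$

This problem separates over $t$. Call $i$ *free* at level $t$ if $|t-c_i|<D$. Admissibility fixes the other nodes, and $B_t$ minimizes
$$\sum_{i\in B\text{ free}}\Big(\nabla_if(x)+\frac{4\eta}{D^2}\operatorname{sign}(t-c_i)\rho(t-c_i)\Big)+\lambda w(B,B^c)+\frac{4\eta}{J}\sum_{\substack{ij\in E\setminus S(c)\\ i,j\text{ free}}}\frac{|1_B(i)-1_B(j)|}{\rho(t-c_i)} .\tag{4}$$
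This is a minimum cut problem. It changes at only finitely many levels $t$, and these levels do not affect the integrals.

To analyze the step, we measure how well a vector can be written as an average of short vectors with few jumps:
$$N(v)=\inf\Big\{\mathbb E\Big[\frac{\|\xi\|^2}{D^2}+\frac{|S(\xi)|}{J}\Big]\ :\ \xi\text{ a finitely supported random vector},\ \mathbb E\xi=v\Big\}.$$
The algorithm never computes $N$. The function $N$ is even. Mixing two distributions shows that it is convex, and adding independent random vectors shows that
$$N(v+v')\le2N(v)+2N(v').\tag{5}$$
Taking $\xi$ deterministic gives $N(c-x^\star)\le3$.

**Proposition 3.** *The vector $z=\mathrm{Step}(x,\eta)$ satisfies*
$$\langle\nabla f(x),z-x^\star\rangle+\lambda\mathrm{TV}(z)-\lambda\mathrm{TV}(x^\star)\le\eta\big(20-N(z-x^\star)\big).\tag{6}$$
*Split the sorted values of $c$ into clusters wherever two consecutive values differ by more than $2D$. If each cluster has at most $K$ values, then $z$ is computed with at most $(2q+3)K$ cuts.*

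### 2.4 Halving the error

The upper curvature bound extends to averages.

**Proposition 4.** *For every $x$ and every finitely supported random vector $\xi$,*
$$\beta_x(\mathbb E\xi)\le\frac L2\,\mathbb E\|\xi\|^2\Big(1+\frac{\mathbb E|S(\xi)|}s\Big).$$

Starting from $x^0=c$, we run, for $j=0,\dots,T-1$,
$$\gamma_j=\frac4{j+4},\qquad z^j=\mathrm{Step}(x^j,15\gamma_jLD^2),\qquad x^{j+1}=(1-\gamma_j)x^j+\gamma_jz^j.\tag{7}$$
The iterates may have many jumps. However, the toll keeps $N(x^j-x^\star)$ bounded, and this is enough to exploit (A2).

**Proposition 5.** *The last iterate satisfies $\|x^T-x^\star\|\le D/18$.*

### 2.5 The algorithm and its convergence

**Algorithm 1: Anchored cut pursuit** (inputs $L,\mu,b$)

Initialize $\Pi\leftarrow\{V\}$ and $\delta\leftarrow\infty$. Repeat:

1. If $\Pi$ is new, compute $x_\Pi$ and $\nu_\Pi$. If $\nu_\Pi=0$, return $x_\Pi$.
2. If $3\nu_\Pi/\mu<\delta$, set $x\leftarrow x_\Pi$ and $\delta\leftarrow3\nu_\Pi/\mu$.
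3. Compute the anchor $c$ from $(x,\delta,\Pi)$.
4. Run (7) with $D=9\delta$. Set $x\leftarrow x^T$ and $\delta\leftarrow\delta/2$.
5. Wherever two consecutive sorted values of $x$ differ by more than $3\delta$, split $\Pi$ along the corresponding upper level set of $x$.

**Theorem 1.** *Let $f$ be convex and differentiable. Suppose that $Q$ has a minimizer $x^\star$ with $k$ distinct values and at most $b$ jumps, and that (A1)–(A3) hold. Then Algorithm 1 returns $x^\star$ exactly, using*

- *$O(k\kappa\log n\log(\kappa n))$ cuts;*
- *at most $k$ exactly solved reduced problems, each with at most $k$ unknowns;*
- *$O(k\kappa\log(\kappa n))$ evaluations of $\nabla f$ outside the reduced problems.*

*The implied constants are absolute. Every partition produced is faithful, and $Q(x_\Pi)$ is nonincreasing.*

The algorithm is deterministic and does not need to know $k$. If the hypotheses are in doubt, it can be alternated, cut for cut, with the original algorithm. The combination then stops within $2n$ cuts under the original assumptions, and within twice the bound of Theorem 1 when that theorem applies.

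## 3 Underdetermined linear inverse problems

Let $f(x)=\frac12\|Hx-y\|^2$ with $H\in\mathbb R^{p\times n}$, so that $\beta_x(v)=\frac12\|Hv\|^2$. When $p<n$, the ordinary condition number of $f$ is infinite.

### 3.1 Gaussian measurements

**Corollary 1.** *Let $G$ be connected, and let $H$ have independent $\mathcal N(0,1/p)$ entries with $p\ge C'b\log^2n$, where $C'$ is an absolute constant. With probability at least $1-4e^{-p/32}$, the following holds simultaneously for all $y$, $w$ and $\lambda$. If $Q$ has a minimizer with $k$ values and at most $b$ jumps, then Algorithm 1 with $L=2$ and $\mu=1/4$ finds it using $O(k\log^2n)$ cuts.*

For example, suppose that the solution on a pixel grid has a bounded number of grey levels and contours of total length $O(\sqrt n)$. With order $\sqrt n\log^2n$ measurements, the guarantee improves from $n$ cuts to $O(\log^2n)$ cuts.

### 3.2 Restricted isometries in the Haar basis

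**Corollary 2.** *Let $G$ be the $2^a\times2^a$ pixel grid. Suppose that $\mu\|v\|^2\le\|Hv\|^2\le L\|v\|^2$ for every $v$ with at most $M$ nonzero coefficients in the orthonormal two-dimensional Haar basis, where $M$ is an integer with $M\ge1+1500\,aTJ$. If $Q$ has a minimizer with at most $b$ jumps, then the conclusions of Theorem 1 hold.*

The required order is $M=O(\kappa b\log^2n)$. Krahmer and Ward (2014) establish restricted isometries of this type for suitably weighted variable-density Fourier sampling.

## 4 Conclusion

Under restricted conditioning, a solution with short contours and $k$ levels can be computed exactly with $O(k\kappa\log n\log(\kappa n))$ cuts and reduced problems of size at most $k$. This covers underdetermined problems on arbitrary weighted graphs and requires no lower bound on the gaps.

The result concerns a modified algorithm, and it does not improve the bound $n$ when (A1)–(A3) fail. Its constants are far too large to be used as practical settings, and we report no experiments. We do not know whether the factor $\kappa$ can be replaced by $\sqrt\kappa$ under the same hypotheses.

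## Appendix: Proofs

### A.1 Proof of Proposition 1

(a) For $x\in\operatorname{span}(\Pi)$ we have $S(x-x^\star)\subset S(x^\star)$. Since $b\le s$, (1) and (A2) give
$$Q(x)-Q^\star\ge\tfrac\mu2\|x-x^\star\|^2.\tag{8}$$
Thus $Q$ is coercive on $\operatorname{span}(\Pi)$, and $x_\Pi$ exists.

The directional derivative is
$$Q'(x,d)=\langle\nabla f(x),d\rangle+\lambda\sum_{ij\in S(x)}w_{ij}\operatorname{sign}(x_i-x_j)(d_i-d_j)+\lambda\sum_{ij\in E\setminus S(x)}w_{ij}|d_i-d_j|.\tag{9}$$
Since $1_V\in\operatorname{span}(\Pi)$, we have $\langle\nabla f(x_\Pi),1_V\rangle=0$. Put $d=x^\star-x_\Pi$ and $\varepsilon=\|d\|$. Decomposing $d$ into its level sets in (9) gives
$$Q^\star-Q(x_\Pi)\ge Q'(x_\Pi,d)=\int_{\min d}^{\max d}Q'(x_\Pi,1_{\{d>t\}})\,dt\ge-\sqrt2\,\nu_\Pi\varepsilon .$$
With (8), this yields $\varepsilon\le3\nu_\Pi/\mu$. If all gaps are found, then $x^\star\in\operatorname{span}(\Pi)$, so $x_\Pi$ minimizes $Q$ and $\nu_\Pi=0$.

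(b) Let $v=\sum h_l1_{U_l}$, summed over the gaps that are not found. Then $x^\star-v\in\operatorname{span}(\Pi)$, $S(v)\subset S(x^\star)$ and $\|v\|\le n^{3/2}h$.

The function $\tau\mapsto\mathrm{TV}(x^\star+\tau v)$ is affine on $[-1,1]$. Applying (1) at $x^\star\pm v$ therefore shows that (1) is an equality at both points. By (A1),
$$Q(x_\Pi)-Q^\star\le\beta_\star(-v)\le Ln^3h^2 .$$
Hence $\varepsilon\le\sqrt{2\kappa}\,n^{3/2}h$ by (8). If $\delta\le2\varepsilon$, the claim follows.

Otherwise every found gap exceeds $2\varepsilon$. An edge between two cells is then a jump of both $x_\Pi$ and $x^\star$, with the same sign, so it contributes equally to (9) at both points. An edge inside a cell contributes at least as much at $x_\Pi$ as at $x^\star$. Since $Q'(x^\star,1_B)\ge0$, it follows that
$$Q'(x_\Pi,1_B)\ge\langle\nabla f(x_\Pi)-\nabla f(x^\star),1_B\rangle .$$
By convexity and (A1), $\nabla f$ is Lipschitz with constant $L(1+m)\le Ln^2$. Thus $\nu_\Pi\le Ln^{5/2}\varepsilon$, and $3\nu_\Pi/\mu\le3\sqrt2\,\kappa^{3/2}n^4h$. ∎

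### A.2 Proof of Proposition 2

Let $e_i=|x_i-x_i^\star|$. After bisection $j$, the intervals have length $W_j=4n\delta\,2^{-j}$.

At each bisection, compare the algorithm's choice with a reference choice made from the same current intervals: node $i$ takes the upper half exactly when $x_i^\star$ exceeds the midpoint. Inside groups, this separates only edges of $S(x^\star)$, so the second term of (2) is at most $\delta^2/q$.

Let $\Delta_{ij}$ be the increase that the reference choice at bisection $j$ would cause in the squared distance from $x_i$ to its interval. It is zero unless the midpoint lies in the segment between $x_i$ and $x_i^\star$. In that case the new distance is at most $e_i$ and exceeds the old one by at most $W_j$. Hence
$$\Delta_{ij}\le\min(e_i^2,\,2e_iW_j).$$

The midpoints that node $i$ meets at bisections $j<j'$ are at least $W_{j'}$ apart, because the first is not interior to the interval bisected at step $j'$. So $\Delta_{ij}>0$ for at most one $j$ with $W_j>e_i$. The indices with $W_j\le e_i$ contribute at most $4e_i^2$ in total. Therefore $\sum_j\Delta_{ij}\le5e_i^2$.

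The initial distances are zero. Summing the optimality inequalities for (2) over the $q$ bisections gives, for the final intervals,
$$\sum_i\operatorname{dist}(x_i,I_i)^2+\frac{\delta^2}{bq}\,\#\{\text{separated edges}\}\le5\delta^2+\delta^2 .$$
Since $W_q\le\delta/\sqrt n$, we get $\|c'-x\|\le(\sqrt6+\frac12)\delta\le3\delta$. Thus $\|c'-x^\star\|\le4\delta$ and $\|c-x^\star\|\le9\delta$.

Every jump of $c'$ is a separated edge or joins two cells of $\Pi$. As $S(c)\subset S(c')$, we have $|S(c)|\le6bq+b\le J$.

Finally, obtain $\bar x$ from $x^\star$ by deleting the terms $h_l1_{U_l}$ with $h_l\le\delta n^{-3/2}$. Then $\|\bar x-x^\star\|\le\delta$, so $\|\bar x-c'\|\le5\delta$. Rounding each $c_i'$ to the nearest value of $\bar x$ gives a candidate for $c$ with at most the stated number of values. ∎

### A.3 Proof of Proposition 3

*The level sets of the solution.* The family $\mathcal B^\star$ given by $B_t^\star=\{x^\star>t\}$ is admissible. It satisfies $z(\mathcal B^\star)=x^\star$ and $\int w(B_t^\star,(B_t^\star)^c)\,dt=\mathrm{TV}(x^\star)$.

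Let $d=x^\star-c$. Since $\rho(\theta)\le2|\theta|+2^{-q}D$, the first integral in $R(\mathcal B^\star)$ is
$$\sum_i\int_0^{|d_i|}\rho(\theta)\,d\theta\le\|d\|^2+2^{-q}D\sqrt n\,\|d\|\le2D^2 .$$
Only edges of $S(x^\star)$ contribute to the second integral, which is therefore at most $b(q+2)\le J$. So $R(\mathcal B^\star)\le3$.

Now let $\mathcal B$ minimize (3), and let $z=z(\mathcal B)$. We have $z_i-z_j=\int(1_{B_t}(i)-1_{B_t}(j))\,dt$, so $\mathrm{TV}(z)\le\int w(B_t,B_t^c)\,dt$. Comparing $\mathcal B$ with $\mathcal B^\star$ in (3) gives
$$\langle\nabla f(x),z-x^\star\rangle+\lambda\mathrm{TV}(z)-\lambda\mathrm{TV}(x^\star)\le\eta\big(12-4R(\mathcal B)\big).\tag{10}$$

*Writing $z-c$ as an average.* Draw $\theta_I$ uniformly from each band $I$, and set $\xi=\sum_I|I|\,u_{\theta_I}$. This random vector is finitely supported and has mean $z-c$.

Fix a node $i$. On positive bands, $u_{\theta_I}(i)\in\{0,1\}$. Suppose that it equals one on some positive band, and let $I_0$ be the outermost such band. The positive bands up to $I_0$ tile $(0,\rho_{I_0}]$, so the positive bands contribute at most $\rho_{I_0}$ to $\xi_i$. Moreover $\rho_{I_0}^2\le2|I_0|\rho_{I_0}$. The negative bands behave in the same way, with the opposite sign. Hence
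$$\xi_i^2\le2\sum_I|I|\,\rho_I\,u_{\theta_I}(i)^2,\qquad\text{so}\qquad \mathbb E\|\xi\|^2\le2\int_{-D}^D\rho(\theta)\|u_\theta\|^2d\theta .$$
Also $S(\xi)\subset\bigcup_IS(u_{\theta_I})$ and $1/|I|\le2/\rho_I$, which gives
$$\mathbb E|S(\xi)|\le J+2\int_{-D}^D\frac{|S(u_\theta)\setminus S(c)|}{\rho(\theta)}\,d\theta .$$
Thus $N(z-c)\le2R(\mathcal B)+1$. By (5), $N(z-x^\star)\le4R(\mathcal B)+8$. Substituting in (10) proves (6).

*Counting cuts.* At any level $t$, all free nodes belong to a single cluster. For that cluster, problem (4) changes only at the points $\alpha$ and $\alpha\pm2^{-j}D$, where $\alpha$ is one of its values and $0\le j\le q$. So each cluster gives at most $(2q+3)K$ problems.

Edges from free nodes to fixed nodes become source or sink edges. Problems from different clusters have disjoint sets of free nodes, so a single cut solves one problem from every cluster at once. ∎

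### A.4 Proof of Proposition 4

Let $\ell(v)=\|v\|\sqrt{1+|S(v)|/s}$ and $\bar\ell=\mathbb E\ell(\xi)$. We may assume $\bar\ell>0$.

The vector $\mathbb E\xi$ is a convex combination of the vectors $\bar\ell\,v/\ell(v)$, where $v$ ranges over the nonzero values of $\xi$ and has weight $\mathbb P(\xi=v)\,\ell(v)/\bar\ell$. By (A1), $\beta_x$ is at most $L\bar\ell^2/2$ at each of these vectors. Convexity gives $\beta_x(\mathbb E\xi)\le L\bar\ell^2/2$, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.5 Proof of Proposition 5

Set $\Lambda=LD^2$ and $\sigma=s/J\ge500T$. By Proposition 4, for all $x$, $v$ and $\tau>0$,
$$\beta_x(\tau v)\le\tfrac12\tau^2\Lambda\,N(v)\big(1+N(v)/\sigma\big).\tag{11}$$
Define
$$g_j=\frac{Q(x^j)-Q^\star}{\Lambda},\qquad N_j=N(x^j-x^\star),\qquad \Phi_j=g_j+10\gamma_jN_j .$$
We prove by induction that $\Phi_j\le1200\gamma_j$ for $1\le j\le T$.

Fix $0\le j<T$, and assume this bound at $j$ if $j\ge1$. Then
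$$\beta_\star(x^j-x^\star)\le1200\gamma_j\Lambda\qquad\text{and}\qquad N_j\le120 .\tag{12}$$
For $j\ge1$ this follows from the induction hypothesis and (1). For $j=0$ it follows from $N_0\le3$ and (11).

Write $x=x^j$, $z=z^j$, $\gamma=\gamma_j$, $\eta=15\gamma\Lambda$, $v=z-x^\star$ and $a=N(v)$.

*Step 1: $a\le\sigma$.* Subtracting (1) at $z$ from (6) gives
$$\eta(a-20)\le\langle\nabla f(x^\star)-\nabla f(x),v\rangle .$$
For every $\tau>0$,
$$0\le\beta_\star(x+\tau v-x^\star)=\beta_\star(x-x^\star)+\beta_x(\tau v)-\tau\langle\nabla f(x^\star)-\nabla f(x),v\rangle .$$
Suppose that $a>\sigma$. Then $a-20\ge a/2$, and (11) gives
$$\beta_\star(x-x^\star)\ge\tfrac12\tau\eta a-\tau^2\Lambda a^2/\sigma .$$
For $\tau=\eta\sigma/(4\Lambda a)$, the right side equals $\frac{225}{16}\gamma^2\sigma\Lambda$. Since $\gamma\ge1/T$, this is at least $7000\gamma\Lambda$, which contradicts (12).

*Step 2: the induction step.* By (5), $N(z-x)\le2a+2N_j\le4\sigma$. So (11) gives
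$$\beta_x(\gamma(z-x))\le5\gamma^2\Lambda(a+N_j).$$
We combine this with (6), the convexity of $\mathrm{TV}$ and the inequality $f(x)+\langle\nabla f(x),x^\star-x\rangle\le f(x^\star)$. The result is
$$g_{j+1}\le(1-\gamma)g_j+15\gamma^2(20-a)+5\gamma^2(a+N_j).$$
By convexity, $N_{j+1}\le(1-\gamma)N_j+\gamma a$. Since $\gamma_{j+1}\le\gamma$, the terms in $a$ cancel in the bound for $\Phi_{j+1}$:
$$\Phi_{j+1}\le(1-\gamma)\Phi_j+300\gamma^2+5\gamma^2N_j .$$
For $j=0$ we have $\gamma=1$, so $\Phi_1\le315\le1200\gamma_1$. For $j\ge1$, (12) gives
$$\Phi_{j+1}\le1200\gamma(1-\gamma)+900\gamma^2=1200\gamma\Big(1-\frac\gamma4\Big)\le\frac{1200\gamma}{1+\gamma/4}=1200\gamma_{j+1}.$$

*Step 3: from objective value to distance.* Now let $v=x^T-x^\star$. The bound on $\Phi_T$ gives $\beta_\star(v)\le4800\Lambda/T$ and $N(v)\le120$.

Choose $\xi$ with mean $v$ such that $\mathbb E\|\xi\|^2\le125D^2$ and $\mathbb E|S(\xi)|\le125J$. Let $\bar\xi$ be the average of $T$ independent copies of $\xi$. Then
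$$\mathbb E\|\bar\xi-v\|^2\le125D^2/T,\qquad \mathbb E|S(\bar\xi)|\le125TJ .$$
By Markov's inequality, some realization $u$ of $\bar\xi$ satisfies both
$$\|u-v\|^2\le375D^2/T\qquad\text{and}\qquad|S(u)|\le375TJ\le s .$$

For this fixed $u$, the random vector $u-\bar\xi$ has mean $u-v$ and second moment at most $500D^2/T$. Its expected number of jumps is at most $500TJ\le s$. Proposition 4 gives $\beta_\star(u-v)\le500\Lambda/T$. By (A2) and convexity,
$$\tfrac\mu8\|u\|^2\le\beta_\star(u/2)\le\tfrac12\beta_\star(v)+\tfrac12\beta_\star(u-v)\le2650\Lambda/T .$$
Therefore
$$\|v\|^2\le2\|u\|^2+2\|u-v\|^2\le43150\,\kappa D^2/T\le(D/18)^2,$$
because $43150\cdot18^2<2^{24}$. ∎

### A.6 Proof of Theorem 1

*Invariants.* We claim that at the start of every step 3:

1. $\|x-x^\star\|\le\delta$;
2. $\Pi$ is faithful, and every found gap exceeds $\delta$;
3. $x$ varies by at most $4n\delta$ on each cell of $\Pi$.

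The second property holds at initialization. A reset in step 2 establishes the first property by Proposition 1(a), and the third because $x_\Pi$ is constant on cells. It preserves the second because it decreases $\delta$. The first round performs this reset unless it has already stopped.

By Propositions 2 and 5, steps 3 and 4 produce an estimate within $9\delta/18=\delta/2$ of $x^\star$. So the first property holds for the new $\delta$.

In step 5, let $U$ be the upper level set of $x$ at a difference larger than $3\delta$. Then $\min_Ux^\star-\max_{U^c}x^\star>\delta$, so $U$ is one of the $U_l$ and $h_l>\delta$. After the splits, $x$ varies by at most $3(n-1)\delta$ on each cell. This proves the invariants. Conversely, every gap $h_l>5\delta$ produces a difference larger than $3\delta$ in $x$, and is therefore found by the end of step 5.

*Number of rounds.* Consider a round that does not stop. By Proposition 1(a), some gap is not found. Let $h$ be the largest such gap. By Proposition 1(b), after step 2 we have
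$$\delta\le5\kappa^{3/2}n^4h .$$
Each round at least halves $\delta$. Within $1+\log_2(25\kappa^{3/2}n^4)$ rounds, either the algorithm stops or $5\delta<h$ and this gap is found.

There are $k-1$ gaps, and the algorithm stops once all are found. So there are $O(k\log(\kappa n))$ rounds. By Proposition 1(a), the output is $x^\star$.

The partitions are faithful and each refines the previous one. Hence at most $k$ distinct partitions occur, and $Q(x_\Pi)$ is nonincreasing. Each round uses at most $T+1$ gradients outside the reduced problem.

*Number of cuts.* Consider a round, with $\delta$ denoting its value at step 3 and $D=9\delta$. Since $\|c-x^\star\|\le D$, each gap $h_l>4D$ yields a distinct separation between clusters of values of $c$. There are thus at least $1+\#\{l:h_l>36\delta\}$ clusters. By the bound on the number of values in Proposition 2, each cluster has at most
$$K_\delta=1+\#\{l:\delta n^{-3/2}<h_l\le36\delta\}$$
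values. By Proposition 3, the round uses at most $1+q+T(2q+3)K_\delta$ cuts.

Since $\delta$ at least halves between rounds, each gap is counted in $K_\delta$ in at most $1+\log_2(36n^{3/2})$ rounds. The sum of $K_\delta$ over all rounds is therefore $O(k\log(\kappa n))$. With $T=O(\kappa)$ and $q=O(\log n)$, this gives the stated bound. ∎

### A.7 Proofs of the corollaries

*Corollary 1.* We use the following bound (Davidson and Szarek, 2001). For a fixed subspace of dimension at most $d$ and any $t\ge0$, with probability at least $1-2e^{-t^2/2}$ every unit vector $v$ in the subspace satisfies
$$\big|\|Hv\|-1\big|\le(\sqrt d+t)/\sqrt p .$$

Since $G$ is connected, the vectors whose jumps lie in a given set of $j$ edges form a subspace of dimension at most $j+1$. There are at most $m^j$ such sets. Apply the bound to each of them with $t=\sqrt{2j\log(2m)}+\sqrt p/4$. The total failure probability is at most
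$$\sum_{j\ge0}2\cdot2^{-j}e^{-p/32}=4e^{-p/32}.$$

Set $s=p/(256\log(2m))$. Since $2m\le n^2$, a large enough $C'$ ensures (A3) with $\kappa=8$, and in particular $s\ge1$. Outside the failure event, every unit vector $v$ with $j$ jumps satisfies
$$\big|\|Hv\|-1\big|\le\frac14+\frac{1+\sqrt j+\sqrt{2j\log(2m)}}{16\sqrt{s\log(2m)}}\le\frac13+\frac16\sqrt{j/s}.$$
Thus $\|Hv\|^2\ge1/4$ for $j\le s$, and $\|Hv\|^2\le2(1+j/s)$ for all $j$. These are (A2) and (A1). The event does not depend on $y$, $w$ or $\lambda$, and Theorem 1 applies. ∎

*Corollary 2.* Set $s=(M-1)/(3a)$, so that (A3) holds.

The three Haar wavelets of a dyadic square are orthogonal to $v$ unless the square contains a jump of $v$. Each edge lies in at most $a$ dyadic squares of side at least two. So a vector with $j$ jumps has at most $3aj+1$ nonzero Haar coefficients. For $j\le s$ this is at most $M$, which proves (A2).

For any $j$, split these coefficients into $r=\lceil(3aj+1)/M\rceil\le1+j/s$ blocks of size at most $M$. This writes $v$ as a sum of orthogonal vectors $v_1,\dots,v_r$, and
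$$\|Hv\|^2\le r\sum_i\|Hv_i\|^2\le L(1+j/s)\|v\|^2 .$$
This is (A1). ∎
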